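# Optimal Regret Tails for the Label Efficient Multi-Armed Bandit Problem in Adversarial Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the label efficient multi-armed bandit problem a forecaster follows one of $N$ experts in each of $n$ rounds, and may ask for its own loss in only a fraction $\epsilon$ of the rounds. Ottucsák and György proved a regret bound of order $\sqrt{nN\ln(N/\delta)/\epsilon}$, valid with probability $1-\delta$, for a forecaster tuned to $\delta$. The known bounds for forecasters that do not depend on $\delta$ grow linearly in $\ln(1/\delta)$.

We show that the coefficient of this linear term can be multiplied by $\epsilon$ if the probability of a query depends on the chosen expert. The new bound has optimal order against both oblivious and adaptive opponents, and queries drawn independently of the action cannot achieve it. For small $\epsilon$ and $\delta$ we also find the exact constants for every $N$: the regret quantile first follows $(1+\sqrt{N-1})\sqrt{n\Lambda/(2\epsilon)}$ and then a tangent line of this curve, where $\Lambda$ is essentially $\ln(1/\delta)$ or $\ln(N/\delta)$. As a consequence, one forecaster can attain the order of Ottucsák and György for all $\delta$ against adaptive opponents if and only if the number of queries is $O(n^{2/3}(N\ln N)^{1/3})$.

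## 1 Introduction

A forecaster in a sequential decision problem is judged by its regret, the amount by which its cumulative loss exceeds that of the best expert. When the losses are arbitrary the forecaster must randomize, so the regret is a random variable. We would like both its mean and its tail to be small.

What can be achieved depends on the feedback. Auer *et al.* [1] treated the *multi-armed bandit problem*, in which only the loss of the chosen expert is seen. Cesa-Bianchi, Lugosi and Stoltz [2] treated *label efficient prediction*, in which all losses are seen, but only in a few rounds. Ottucsák and György [3] imposed the two restrictions together. Audibert and Bubeck [4] removed the factor $\sqrt{\ln N}$ from their bound for oblivious opponents, and gave forecasters that need not know the confidence level. These are the best bounds for the combined problem of which we are aware.

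For ordinary bandits, Gerchinovitz and Lattimore [5] proved that a small expected regret forces an exponential rather than a Gaussian tail; see Simchi-Levi *et al.* [6] for the stochastic case. Bacchiocchi, Cesari and Colomboni [7] recently proved that $\sqrt{\ln N}$ is necessary against adaptive opponents.

One might expect the combined problem to be a rescaled bandit problem with $\epsilon n$ rounds. We show that its tails are much better than that. The reason is easy to see in the application that motivated [3].

*Example 1.* In a cognitive packet network a fraction $\epsilon$ of the packets are smart, and only these report the delay of their path. If smart and ordinary packets are routed alike, one measurement of a bad path costs about $1/\epsilon$ packets sent along it. If rarely used paths receive only smart packets, the same measurement costs one packet. The source can then check bad paths $1/\epsilon$ times as often, and is far less likely to miss that one of them has become good.

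Section 3 gives the forecaster and its regret bound. Section 4 gives the matching lower bounds.

## 2 The model

There are $N\ge2$ experts. In round $t=1,\dots,n$ the opponent fixes losses $\ell_{i,t}\in[0,1]$. Without seeing them, the forecaster selects an expert $I_t$ and a query bit $S_t\in\{0,1\}$. It observes $\ell_{I_t,t}$ if $S_t=1$, and nothing otherwise. Put
$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t}.$$
The *regret* and the *pseudo-regret* are
$$R_n=\widehat L_n-\min_iL_{i,n},\qquad \overline R_n=\max_i\mathbb E\big[\widehat L_n-L_{i,n}\big].$$

An *oblivious* opponent fixes all losses in advance, possibly at random. An *adaptive* opponent may use the past actions and queries. Every result below holds for either class of opponents, with
$$\Lambda=\Lambda_0+\ln\frac1\delta,\qquad \Lambda_0=\begin{cases}\ln3&\text{for the oblivious class,}\\ \ln(N+2)&\text{for the adaptive class.}\end{cases}$$
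For a given forecaster and $0<\delta<1$, let $\mathcal R(\delta)$ be the smallest $x$ such that $\mathbb P\{R_n>x\}\le\delta$ for every opponent in the class.

Let $0<\epsilon\le1$. An *$\epsilon$-forecaster* satisfies $\mathbb E\sum_tS_t\le\epsilon n$ against every opponent in the class. An *$(\epsilon,B)$-forecaster* also satisfies $\overline R_n\le B$. A forecaster is *blind* if $S_t$ is a Bernoulli variable with parameter $\epsilon$, independent of $I_t$ and of the past.

### 2.1 Known confidence level

The forecaster of [3] is blind and uses exponential weights.

**Theorem 1** (Ottucsák and György [3, Theorem 4]). *If $n\ge(4N/\epsilon)\ln(2N/\delta)$, there is a forecaster, depending on $n$ and $\delta$, such that with probability at least $1-\delta$,*
$$R_n\le9\sqrt{\frac{nN\ln(2N/\delta)}\epsilon}+3\sqrt{\frac{n\ln(2/\delta)}{2\epsilon}}+\frac{\ln(2/\delta)}\epsilon .$$

### 2.2 Unknown confidence level

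The forecasters of Audibert and Bubeck [4] also draw their queries independently of the action. With a budget of $\epsilon n$ queries they achieve the optimal pseudo-regret $O(\sqrt{nN/\epsilon})$. With tunings that do not involve $\delta$ they achieve
$$\mathcal R(\delta)=O\left(\frac{\Lambda}{\sqrt{\Lambda_0}}\sqrt{\frac{nN}\epsilon}\right)\qquad\text{for all }\delta.\tag{1}$$
We replace $\Lambda/\sqrt{\Lambda_0}$ by $\sqrt\Lambda+\epsilon\Lambda/\sqrt{\Lambda_0}$. Neither Theorem 1 nor (1) is used in our proofs.

## 3 Queries that depend on the action

The forecaster chooses its actions with the square-root potential of [4], in the form analyzed by Zimmert and Seldin [8]. The differences lie in the queries and in the loss estimates.

First we describe the queries. Let
$$h=1+\sqrt{N-1},\qquad\text{so that }2\le h\le N\text{ and }N\le h^2\le2N.$$
For a probability vector $\mathbf p$ define
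$$s_i(\mathbf p)=\frac{p_i}h+\frac{1-p_i}{h(h-1)}.$$
These numbers sum to one, and $s_i(\mathbf p)\ge\max\{1/h^2,\,p_i/h\}$. When $\mathbf p$ is a unit vector this is Dunnett's square-root allocation for comparing treatments with a control [9]. If $\mathbf p_t$ is the distribution of $I_t$, expert $i$ will be observed with probability
$$q_{i,t}=\min\{p_{i,t},\,\epsilon r_{i,t}\},\qquad r_{i,t}=(1-\theta)s_i(\mathbf p_t)+\theta p_{i,t}.\tag{2}$$
The idea of observing from a flatter distribution than the one played is due to Avner, Mannor and Shamir [10]. In their model any expert can be observed for free. Here an expert must be played to be observed, which is the reason for the minimum in (2).

Next we describe the estimates. Call expert $i$ *heavy* in round $t$ if $p_{i,t}\ge\epsilon r_{i,t}$, and *light* otherwise. At least one expert is heavy, and a light expert is queried whenever it is chosen. With $A_{i,t}=\mathbb I_{\{I_t=i,\,S_t=1\}}$ and $z=\beta_t/p_{i,t}$, let
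$$\widetilde\ell_{i,t}=\begin{cases}\dfrac12+\dfrac{A_{i,t}}{q_{i,t}}\Big(\ell_{i,t}-\dfrac12\Big)&\text{if $i$ is heavy,}\\[2mm] \dfrac12-\dfrac z{12}+\dfrac{A_{i,t}}{p_{i,t}}\Big(\ell_{i,t}-\dfrac12-\dfrac z{24}\Big)&\text{if $i$ is light and }z<8,\\[2mm] 0&\text{if $i$ is light and }z\ge8.\end{cases}\tag{3}$$
Biasing the estimates to control their exponential moments goes back to [1]; see also Neu [11]. We bias only the light experts, and we choose the bias so that no constant is lost.

> **Algorithm 1.** *Fix $0<\epsilon\le1$, $0<\theta\le1/2$ and $\beta_1\ge\beta_2\ge\dots>0$.*
>
> **Initialization:** $\widetilde L_{i,0}=0$ *for all $i$. Put*
> $$K=\frac N{\epsilon\sqrt\theta},\qquad\eta_t=\min\left\{\frac12\sqrt{\frac N{K\max\{t,K\}}},\ \frac{\sqrt{\beta_t}}6\right\}.$$
> *For $t=1,2,\dots$*
>
> *(1) Let $\mathbf p_t$ be the probability vector minimizing*
> $$\Phi_t(\mathbf p)=\sum_ip_i\widetilde L_{i,t-1}+\frac2{\eta_t}\Big(\sqrt N-\sum_i\sqrt{p_i}\Big).$$
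> *(2) Draw $I_t$ from $\mathbf p_t$.*
>
> *(3) Set $S_t=1$ with probability $q_{I_t,t}/p_{I_t,t}$.*
>
> *(4) Compute the estimates (3) and set $\widetilde L_{i,t}=\widetilde L_{i,t-1}+\widetilde\ell_{i,t}$.*

**Fig. 1.** The forecaster with action dependent queries

The conditional probability of a query is $\sum_iq_{i,t}\le\epsilon$. By adding queries whose answers are ignored, it can be made exactly $\epsilon$. The query times are then i.i.d., as in [3].

To state the bound, let
$$G=h\sqrt{\frac{n\Lambda}{2\epsilon}},\qquad H(a,b)=\min_{y\ge b}\Big(y+\frac{a^2}{4y}\Big)=\begin{cases}a&\text{if }b\le a/2,\\ b+a^2/(4b)&\text{if }b>a/2.\end{cases}$$
The function $H$ is homogeneous and nondecreasing in both arguments. It satisfies $H(a,b)\le a+b$ and $\max\{a,b\}\le H(a,b)\le\frac54\max\{a,b\}$.

**Theorem 2.** *Let $n\beta_n\ge9$ and $B_n=\frac{N-1}8\sum_{t=1}^n\beta_t$. Algorithm 1 satisfies $\overline R_n\le B_n+7\sqrt{Kn}$ and, for every $0<\delta<1$,*
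$$\mathcal R(\delta)\le H\Big(\frac G{\sqrt{1-\theta}},\frac\Lambda{\beta_n}\Big)+B_n+9\sqrt{Kn}+\sqrt{\frac{n\Lambda}2}+\frac{3N\Lambda}\epsilon.\tag{4}$$
*In particular, if $\theta=1/2$ and $\beta_t=\alpha/\sqrt{\epsilon Nt}$ with $\alpha\ge1$, then for all $n\ge1$ and all $\delta$,*
$$\mathcal R(\delta)\le\Big(3\sqrt\Lambda+\frac{\epsilon\Lambda}\alpha+\frac\alpha4+11\Big)\sqrt{\frac{nN}\epsilon}.\tag{5}$$

The choice $\alpha=\sqrt{\Lambda_0}$ gives the announced improvement of (1). With $\alpha=1$ the forecaster knows only $N$ and $\epsilon$. Its regret is then $O(\sqrt{nN\Lambda/\epsilon})$ for both classes of opponents, all horizons, and all confidence levels with $\Lambda\le\epsilon^{-2}$.

A strict limit of $\epsilon n$ queries changes only the constants in (5). If the algorithm is run with $\epsilon/2$, Chernoff's bound shows that it exceeds the limit with probability at most $e^{-\epsilon n/6}$. This is less than $\delta$ whenever the right side of (5) is less than $n$.

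Let $\mathbb E_t$ denote expectation given the past and the losses of round $t$. For an expert $k$ introduce
$$\xi_{i,t}=\widetilde\ell_{i,t}-\ell_{i,t},\qquad u_{i,t}=\mathbb I_{\{i=k\}}-p_{i,t},\qquad Y_{k,t}=\sum_{i\text{ heavy}}u_{i,t}\xi_{i,t}+\mathbb I_{\{k\text{ light}\}}\xi_{k,t}.$$
The proof rests on two lemmas. Within a single round we drop the index $t$.

**Lemma 1.** *Let $v=h^2/(4(1-\theta)\epsilon)$. Then $\mathbb E_tY_{k,t}\le0$. Moreover, if $0<\lambda\le\beta_t$ and $\lambda<3/(2v)$, then*
$$\ln\mathbb E_te^{\lambda Y_{k,t}}\le\frac{v\lambda^2}{2(1-2v\lambda/3)}.$$

*Proof.* In the three cases of (3), $\mathbb E_t\xi_i$ equals $0$, $-z/8$ and $-\ell_i$, respectively. This gives the first claim.

The function $\mathbf p\mapsto\sum_i(\mathbb I_{\{i=k\}}-p_i)^2/s_i(\mathbf p)$ is convex, because $x^2/y$ is jointly convex and $s_i$ is affine. It vanishes at the $k$th unit vector and equals $h+h(h-1)$ at the other unit vectors. Hence
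$$\sum_i\frac{u_i^2}{s_i(\mathbf p)}\le h^2.\tag{6}$$
For heavy $i$ put $y_i=u_i(\ell_i-1/2)/q_i$, so that $u_i\xi_i=(A_i-q_i)y_i$. Since $q_i\ge(1-\theta)\epsilon s_i$, inequality (6) and $s_i\ge1/h^2$ give
$$\sum_{i\text{ heavy}}q_iy_i^2\le v,\qquad|y_i|\le2v.\tag{7}$$

At most one $A_i$ is nonzero. So for any numbers $w_i$,
$$\ln\mathbb E_te^{\sum_iA_iw_i}=\ln\Big(1+\sum_iq_i(e^{w_i}-1)\Big)\le\sum_iq_i(e^{w_i}-1).$$
Therefore
$$\ln\mathbb E_te^{\lambda Y_k}\le\sum_{i\text{ heavy}}q_i\big(e^{\lambda y_i}-1-\lambda y_i\big)+f(\lambda).\tag{8}$$
Here $f=0$ if $k$ is heavy, and $f(\lambda)=-\lambda\ell_k\le0$ if $k$ is light with $z=\beta/p_k\ge8$. In the remaining case
$$f(\lambda)=\lambda(c-\ell_k)+p_k\big(e^{\lambda(\ell_k-d)/p_k}-1\big),\qquad c=\frac12-\frac z{12},\quad d=\frac12+\frac z{24}.$$
We have $e^x-1-x\le x^2/(2(1-|x|/3))$ for $|x|<3$. By (7), the sum in (8) is therefore at most the claimed bound.

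It remains to show that $f\le0$ on $[0,\beta]$ in the last case. Comparison of power series gives $\sinh x\le xe^{x^2/6}$ and $x\cosh x\le(1+x^2/3)\sinh x$ for $x\ge0$. At $x=z/2$ these read
$$e^{-zd}\le\frac z{e^z-1}\le1-zc .$$
Using also $e^{z\ell_k}\le1+\ell_k(e^z-1)$, we obtain
$$\frac{f(\beta)}{p_k}=z(c-\ell_k)+e^{z\ell_k}e^{-zd}-1\le zc+\frac z{e^z-1}-1\le0 .$$
Since $f$ is convex and $f(0)=0$, the lemma follows. □

**Lemma 2.** *Let $n\ge K$, $n\beta_n\ge9$ and $Z_t=2\eta_t\sum_ip_{i,t}^{3/2}\widetilde\ell_{i,t}^{\,2}$. Then for every $k$,*
$$\sum_{t=1}^n\sum_ip_{i,t}\widetilde\ell_{i,t}-\widetilde L_{k,n}\le4\sqrt{Kn}+\sum_{t=1}^nZ_t .$$
*Furthermore, $0\le Z_t\le9N/(4\epsilon)$ and $\sum_{t=1}^n\mathbb E_tZ_t\le\frac52\sqrt{Kn}$.*

*Proof.* Let $D=K/\sqrt N$. Then $D\ge\sqrt{2N}\ge2$ and $\eta_t\le1/(2D)$.

For heavy $i$ we have $r_i\ge1/(4N)+\theta p_i\ge\sqrt{\theta p_i/N}$, so $\sqrt{p_i}/q_i\le D$. For light $i$ with $z<8$ we have $\sqrt{p_i}/q_i\le\sqrt{8/\beta}$. By (3), $|\widetilde\ell_i|\le1/2$ if $A_i=0$, and $|\widetilde\ell_i|\le1/q_i$ if $A_i=1$. The choice of $\eta_t$ thus ensures
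$$\eta\sqrt{p_i}\,|\widetilde\ell_i|\le\frac12\qquad\text{for all }i.\tag{9}$$
By (9) and $r_i\ge p_i/(2h)$,
$$Z_t\le\sum_ip_i|\widetilde\ell_i|\le\frac12+\max_i\frac{p_i}{q_i}\le\frac12+\frac{2h}\epsilon\le\frac{9N}{4\epsilon}.$$

Each estimate has conditional mean in $[-1,1]$. Its conditional variance is at most $1/(4q_i)$ for a heavy expert, and at most $25/(36p_i)$ for a light one. Hence
$$\mathbb E_tZ_t\le2\eta_t\Big(1+\frac D4+\frac{25}{36}\sqrt N\Big)\le\frac52\eta_tD.$$
Since $\sum_{t\le n}\eta_t\le\sqrt{Nn/K}$, this proves the last claim.

The first claim follows from the usual potential argument. Let $\phi_t=\min\Phi_t$, where $\Phi_{n+1}$ is formed with the rate $\eta_n$. The minimizer $\mathbf p_t$ is interior, so for every probability vector $\mathbf w$,
$$\Phi_t(\mathbf w)=\phi_t+\sum_i\frac{(\sqrt{w_i}-\sqrt{p_i})^2}{\eta\sqrt{p_i}}.$$
As the rates do not increase, $\Phi_{t+1}(\mathbf w)\ge\Phi_t(\mathbf w)+\sum_iw_i\widetilde\ell_i$. Minimizing over each $\sqrt{w_i}$ separately and using (9), we get
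$$\phi_{t+1}-\phi_t\ge\sum_i\frac{p_i\widetilde\ell_i}{1+\eta\sqrt{p_i}\,\widetilde\ell_i}\ge\sum_ip_i\widetilde\ell_i-Z_t .$$
Now sum over $t$, and use $\phi_1=0$ and $\phi_{n+1}\le\widetilde L_{k,n}+2\sqrt N/\eta_n$. Finally,
$$\frac{2\sqrt N}{\eta_n}=\max\Big\{4\sqrt{Kn},\,12\sqrt{N/\beta_n}\Big\}=4\sqrt{Kn}.\qquad\square$$

**Proof of Theorem 2.** If $n<K$, then $R_n\le n\le\sqrt{Kn}$, so assume $n\ge K$. Put
$$X_t=\ell_{I_t,t}-\sum_ip_{i,t}\ell_{i,t}-\sum_{i\text{ light}}p_{i,t}\xi_{i,t}.$$
Then $\ell_{I_t,t}-\ell_{k,t}=\sum_ip_{i,t}\widetilde\ell_{i,t}-\widetilde\ell_{k,t}+X_t+Y_{k,t}$. By Lemma 2,
$$\widehat L_n-L_{k,n}\le4\sqrt{Kn}+\sum_{t=1}^n(Z_t+X_t+Y_{k,t}).\tag{10}$$
Every light expert has $-\mathbb E_t\xi_{i,t}\le\beta_t/(8p_{i,t})$, and there are at most $N-1$ of them. Hence $\sum_t\mathbb E_tX_t\le B_n$. Taking expectations in (10) gives the bound on $\overline R_n$.

We now bound the three sums in (10) by Lemma 5 of the Appendix. Each of (11)–(13) fails with probability at most $e^{-\Lambda}$. First,
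$$\sum_tZ_t\le\frac52(e-1)\sqrt{Kn}+\frac{9N\Lambda}{4\epsilon}.\tag{11}$$

Second, apart from a term fixed before $I_t$ is drawn, $X_t$ equals $1/2+z/24$ if $I_t$ is light with $z<8$, and equals $\ell_{I_t,t}$ otherwise. Both values lie in $[0,1]$, so
$$\sum_tX_t\le B_n+\sqrt{n\Lambda/2}.\tag{12}$$

Third, let $y\ge\Lambda/\beta_n$ and apply Lemma 1 with $1/\lambda=2v/3+y/\Lambda$. This gives the bound
$$\frac\Lambda\lambda+\frac{nv\lambda}{2(1-2v\lambda/3)}=\frac{2v\Lambda}3+y+\frac{G^2}{4(1-\theta)y}$$
on $\sum_tY_{k,t}$. With the best $y$, and since $v\le N/\epsilon$,
$$\sum_tY_{k,t}\le H\Big(\frac G{\sqrt{1-\theta}},\frac\Lambda{\beta_n}\Big)+\frac{2N\Lambda}{3\epsilon}.\tag{13}$$

Against an oblivious opponent we condition on the losses and need (13) only for the best expert. Against an adaptive opponent we need it for all $N$ experts. In both cases the total failure probability is at most $\delta$, and (4) follows from (10).

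For (5) we may assume that its right side is less than $n$. Then $n\beta_n\ge9$ and $3N\Lambda/\epsilon\le\sqrt{nN\Lambda/\epsilon}$. In units of $\sqrt{nN/\epsilon}$, the five terms of (4) are at most
$$\sqrt{2\Lambda}+\frac{\epsilon\Lambda}\alpha,\qquad\frac\alpha4,\qquad9\cdot2^{1/4},\qquad\frac{\sqrt\Lambda}2,\qquad\sqrt\Lambda .$$
Adding them gives (5). □

## 4 Lower bounds and exact constants

Write $M=N-1$ and
$$F=\frac{Mn\Lambda}{8B}.$$
The limit on the number of queries forces regret $G$, and the limit on the pseudo-regret forces regret $F$. In the lower bounds the forecaster may know all the parameters, including $\delta$.

**Theorem 3.** *There is an absolute constant $c>0$ such that for all $n,N,\epsilon,B$ and all $\delta\le c$, every $(\epsilon,B)$-forecaster satisfies*
$$\mathcal R(\delta)\ge c\min\{n,\ G+F\}.$$
*Every blind $(\epsilon,B)$-forecaster satisfies $\mathcal R(\delta)\ge c\min\{n,\ G+F/\epsilon\}$.*

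Take $B$ of order $\alpha\sqrt{nN/\epsilon}$, with $1\le\alpha\le\sqrt\Lambda$. The theorem shows that (5) has the optimal order whenever it is nontrivial. It also shows that blind forecasters lose the factor $\epsilon$ in the term $\epsilon\Lambda/\alpha$.

The next theorem determines the constants. The number of experts may stay fixed or grow.

**Theorem 4.** *Write $H_\delta=H(G,F)$. Consider a sequence of parameters $(n,N,\epsilon,B,\delta)$ with*
$$\epsilon\to0,\qquad\delta\to0,\qquad\sqrt{nN/\epsilon}=o(B),\qquad B=o(H_\delta),\qquad H_\delta=o(n).$$

*(a) With parameters that depend neither on $\delta$ nor on the class of opponents, Algorithm 1 is eventually an $(\epsilon,B)$-forecaster, and $\mathcal R(\delta)\le(1+o(1))H_\delta$.*

*(b) Every $(\epsilon,B)$-forecaster has $\mathcal R(\delta)\ge(1-o(1))\max\{G,F\}$. This matches (a) if $\limsup F/G\le1/2$ or $F/G\to\infty$.*

*(c) Suppose that $F/G$ has a limit in $(1/2,\infty)$. Let $\delta'$ be a second confidence level whose value $\Lambda'$ of $\Lambda$ satisfies $\Lambda'/\Lambda\to\infty$, and suppose $H_{\delta'}=o(n)$. Every $(\epsilon,B)$-forecaster with $\mathcal R(\delta')\le(1+o(1))H_{\delta'}$ has $\mathcal R(\delta)\ge(1-o(1))H_\delta$.*

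*(d) If $N\to\infty$, every $\epsilon$-forecaster has $\mathcal R(\delta)\ge(1-o(1))G$, whatever its pseudo-regret.*

Thus the curve $\delta\mapsto H_\delta$ cannot be lowered at one confidence level without being raised at another. Note that $H_\delta=G$ whenever $G\le2B/\epsilon$. On this range a single forecaster has leading constant $h/\sqrt{2N}$ in place of the $9$ of Theorem 1. This constant is at most $1$ and tends to $1/\sqrt2$.

**Corollary 1.** *Along a sequence of parameters $(n,N,\epsilon)$, there are $\epsilon$-forecasters with $\mathcal R(\delta)=O(\sqrt{nN\Lambda/\epsilon})$ uniformly in $0<\delta<1$ if and only if*
$$\epsilon n=O\big(n^{2/3}(N\Lambda_0)^{1/3}\big).$$
*Blind forecasters can have this property only if $\epsilon n=O(N\Lambda_0)$, in which case the bound is trivial.*

We begin with a simple observation. Give a uniformly chosen expert loss $0$, and all other experts loss $1$, in every round. Until the forecaster chooses that expert, it behaves as if all losses were $1$. With probability at least $1/2$ it therefore misses the expert in the first $\min\{n,\lfloor N/2\rfloor\}$ rounds. Hence, for $\delta<1/2$,
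$$\mathcal R(\delta)\ge\min\{n,M/2\},\qquad B\ge\tfrac12\min\{n,M/2\}.\tag{14}$$

A *Bernoulli opponent* first draws a finitely valued variable $\zeta$. In round $t$ it draws independent Bernoulli losses whose means $\mu_{i,t}\in(0,1)$ are functions of $\zeta,I_1,\dots,I_{t-1}$. We write $\mathrm{kl}$ for the relative entropy of two Bernoulli distributions.

**Lemma 3.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the game against Bernoulli opponents with means $\mu$ and $\mu'$ and the same distribution of $\zeta$. Let $k$ be an expert determined by $\zeta$, and put*
$$W=\sum_{t:I_t\ne k}\big(S_t\mu_{I_t,t}+(1-S_t)\mu'_{I_t,t}-\mu'_{k,t}\big),\qquad\mathcal D=\mathbb E\sum_tS_t\,\mathrm{kl}(\mu_{I_t,t},\mu'_{I_t,t}),$$
*where the expectation is under $\mathbb P$. Let $\mathcal E$ be an event determined by $\zeta$, the actions and the queries. Suppose that $W\ge x+y$ on $\mathcal E$, where $y>0$ and $\mathbb P(\mathcal E)>n/y^2$. Then*
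$$\Big(\mathbb P(\mathcal E)-\frac n{y^2}\Big)\ln\frac1{\mathbb P'(\mathcal E\cap\{R_n>x\})}\le\mathcal D+\ln2 .$$

*Proof.* Define a third law $\mathbb Q$ as follows. In each round first draw $(I_t,S_t)$. Then draw the observed loss, if there is one, with its mean $\mu$, and all other losses with their means $\mu'$.

The variable $\zeta$, the actions, the queries and the observations have the same joint law under $\mathbb Q$ as under $\mathbb P$. So $\mathbb Q(\mathcal E)=\mathbb P(\mathcal E)$, and the chain rule gives $\mathrm{KL}(\mathbb Q,\mathbb P')=\mathcal D$.

Under $\mathbb Q$, the variable $\widehat L_n-L_{k,n}-W$ is a sum of $n$ martingale differences with variances at most $1$. Chebyshev's inequality gives $\mathbb Q(\mathcal E\cap\{R_n>x\})\ge\mathbb P(\mathcal E)-n/y^2$. Now apply Lemma 6 of the Appendix. □

All the asymptotic lower bounds come from one construction. Consider a sequence of parameters with $\delta\to0$, and an $(\epsilon,B)$-forecaster for each term. By passing to subsequences, we may always assume that $N$ is constant or $N\to\infty$.

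A *schedule* divides the rounds into one or two consecutive phases of lengths $n_j$, with $n_j/n$ bounded away from zero. Each phase has a number $\Delta_j>0$ and is either *tilted* or *flat*. Only the last phase may be flat. We require the following.

- In every phase, $\Delta_j\to0$ and $\sqrt{nN}=o(n_j\Delta_j)$. In particular $N=o(n)$.
- In a tilted phase, $B=o(n_j\Delta_j)$.
- In a flat phase with $N$ constant, $B=o(n_j\Delta_j)$ and $\epsilon\to0$.

The *base opponent* is a Bernoulli opponent. In phase $j$ it gives expert $1$ the mean $1/2-g_j$ and the other experts the mean $1/2$, where
$$g_j=\begin{cases}\Delta_j&\text{in a tilted phase,}\\0&\text{in a flat phase with }N\to\infty,\\ \sqrt{B\Delta_j/n_j}&\text{in a flat phase with $N$ constant.}\end{cases}$$

If the class is adaptive and $N\to\infty$, we speak of the *marked case* and modify the base opponent. Fix $\kappa\to0$ with $\kappa^2M\ge1$ and $\ln(1/\kappa)=o(\Lambda)$, for example $\kappa=\max\{1/\Lambda,M^{-1/2}\}$. Mark each of the experts $2,\dots,N$ independently with probability $\kappa^3$. Let
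$$\tau_j=\frac{\overline m_j}{\kappa M},\qquad\overline m_j=\begin{cases}B/\Delta_j&\text{in a tilted phase,}\\n_j&\text{in a flat phase.}\end{cases}$$
In phase $j$ a marked expert is *discounted* as long as it has been chosen fewer than $\tau_j$ times in that phase. A discounted expert has mean $1/2-g_j-\Delta_j$.

A single tilted phase is essentially the construction of [5, Theorem 2]. The idea of a discount that expires with use, and the argument below about a unique remaining discounted expert, are from [7].

Let $m_j$ be the expected number of rounds of phase $j$ with $I_t\ne1$, against the base opponent. Put $\Gamma=\sum_jn_j\Delta_j$.

**Lemma 4.** *For every schedule,*
$$\sum_{j\text{ tilted}}\Delta_jm_j\le(1+o(1))B.\tag{15}$$
*If $\limsup\mathcal R(\delta)/\Gamma<1$, then*
$$(1-o(1))\Lambda\le\sum_{j\text{ tilted}}\frac{8\Delta_j^2m_j}M+\sum_{j\text{ flat}}\frac{2\epsilon n\Delta_j^2}{h^2}.\tag{16}$$
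*For blind forecasters, (16) holds with the first sum multiplied by $\epsilon$.*

*Proof.* Let $k$ be uniform on $\{2,\dots,N\}$ and independent of the game against the base opponent. Denote their joint law by $\mathbb P^*$. Let $J_j$ be the number of rounds of phase $j$ in which a discounted expert is chosen. Outside the marked case $J_j=0$. In the marked case, (14) and $N=o(n)$ give $\tau_j\to\infty$. Each marked expert then contributes at most $2\tau_j$ to $J_j$, so
$$\mathbb E^*J_j\le2\kappa^2\overline m_j.\tag{17}$$

Consider the opponent that follows the base opponent in the tilted phases and sets all losses to zero in a flat phase. The expected regret with respect to expert $1$ is $\sum_{j\text{ tilted}}\Delta_j(m_j-2\mathbb E^*J_j)$. This is at most $B$, so (17) gives (15).

It follows that $m_j=o(n_j)$ in a tilted phase. In a flat phase with $N$ constant, the pseudo-regret against the base opponent gives $g_jm_j\le B$. So again $m_j=o(n_j)$, and moreover $g_j=o(\Delta_j)$.

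For (16) put $x=\mathcal R(\delta)$. Fix $a>0$ such that eventually $x\le(1-2a)\Gamma$, and put $y=a\Gamma$. Then $nN/y^2\to0$. Let $Q_j$ be the expected number of queries of experts $2,\dots,N$ in phase $j$ under $\mathbb P^*$. We have $Q_j\le\min\{m_j,\epsilon n\}$, and $Q_j=\epsilon m_j$ for a blind forecaster.

*Outside the marked case.* Let $\mathbb P=\mathbb P^*$ and $\zeta=k$. Call a flat phase with $N$ constant *exceptional*, and all other phases *ordinary*. We obtain $\mu'$ from $\mu$ as follows.

- In an ordinary phase, lower the mean of $k$ by $g_j+\Delta_j$.
- In an exceptional phase, raise the mean of expert $1$ by $\Delta_j/h$, and lower the mean of $k$ by $(h-1)\Delta_j/h$.

Both opponents are oblivious.

In an ordinary phase every summand of $W$ is at least $\Delta_j$, and the expected number of rounds with $I_t=k$ is $m_j/M=o(n_j)$. In an exceptional phase the summands are eventually nonnegative. They equal $\Delta_j-g_j$ when $I_t=1$ and $S_t=0$, and the expected number of other rounds is at most $m_j+\epsilon n=o(n_j)$. By Markov's inequality, the event $\mathcal E=\{W\ge(1-a)\Gamma\}$ has probability $1-o(1)$.

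By Lemma 6, an ordinary phase contributes at most
$$(2+o(1))(g_j+\Delta_j)^2\,Q_j/M\tag{18}$$
to $\mathcal D$. Up to a factor $1+o(1)$, this is at most the corresponding term of (16); for a flat phase we use $M\sim h^2$.

In an exceptional phase, a query of expert $1$ contributes $(2+o(1))\Delta_j^2/h^2$. A query of another expert contributes, on average over $k$, the amount $(2+o(1))(h-1)^2\Delta_j^2/(h^2M)$. The two amounts agree because $(h-1)^2=M$. So the phase contributes at most $(2+o(1))\epsilon n\Delta_j^2/h^2$.

Finally, $\mathbb P'\{R_n>x\}\le\delta$, and here $\ln(1/\delta)\sim\Lambda$. Lemma 3 gives (16).

*The marked case.* Call an expert *underused* if it is chosen fewer than $\tau_j$ times in phase $j$, for every $j$. Call it a *survivor* if it is marked and underused. A survivor is discounted in every round. We claim that each of the following has $\mathbb P^*$-probability $1-o(1)$:

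1. expert $k$ is underused;
2. $J_j\le\kappa n_j$ for every $j$;
3. there is no survivor.

By Markov's inequality and (15), the first fails with probability at most $\sum_jm_j/(M\tau_j)=O(\kappa)$. The second follows from (17), since eventually $\overline m_j\le n_j$. If the second holds and $i$ is a survivor, then
$$\sum_t(\mu_{I_t,t}-\mu_{i,t})\ge(1-\kappa)\Gamma\ge x+y .$$
By Chebyshev's inequality and the union bound, with probability at least $1-nN/y^2$ the left side differs from $\widehat L_n-L_{i,n}$ by less than $y$ for every $i$. So a survivor exists with probability at most $\mathbb P^*\{R_n>x\}+o(1)=o(1)$. This proves the claim.

Let $\mathbb P$ and $\mathbb P'$ be $\mathbb P^*$ conditioned on $k$ being unmarked and marked, respectively. Let $\zeta$ consist of $k$ and the marks of the other experts. Let $\mathcal E$ be the event that $k$ is underused, that no other expert is a survivor, and that discounted experts other than $k$ are chosen at most $\kappa n_j$ times in each phase $j$.

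Since $\mathbb P\le\mathbb P^*/(1-\kappa^3)$, the claim gives $\mathbb P(\mathcal E)\to1$. For the same reason, (18) still bounds the contribution of phase $j$ to $\mathcal D$. As $\tau_j\le\kappa n_j$, on $\mathcal E$ we have $W\ge(1-2\kappa)\Gamma\ge x+y$.

If $\mathcal E$ occurs and $k$ is marked, then $k$ is the only survivor. Under $\mathbb P^*$ the index $k$ is independent of the game, so
$$\mathbb P'(\mathcal E\cap\{R_n>x\})\le\frac{\mathbb P^*\{R_n>x,\ k\text{ is the only survivor}\}}{\kappa^3}\le\frac\delta{\kappa^3M}.$$
Since $\ln(\kappa^3M/\delta)\sim\Lambda$, Lemma 3 again gives (16). □

For a schedule with a single phase, Lemma 4 says that $\limsup\mathcal R(\delta)/\Gamma<1$ implies
$$G\le(1+o(1))\Gamma\ \text{ if the phase is flat},\qquad F\le(1+o(1))\Gamma\ \text{ if it is tilted}.\tag{19}$$
For blind forecasters $F$ may be replaced by $F/\epsilon$.

**Proof of Theorem 3.** Let $F^*=F$ for the first assertion and $F^*=F/\epsilon$ for the second. Put $U=\min\{n,G+F^*\}$. If no constant $c$ works, there is a sequence of parameters and forecasters with $\delta\to0$ and $\mathcal R(\delta)=o(U)$.

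By (14), $N=o(n)$. Also $G\ge\sqrt{nN\Lambda/2}$, so $\sqrt{nN}=o(U)$. We can therefore choose $\Gamma$ with
$$\mathcal R(\delta)+\sqrt{nN}=o(\Gamma),\qquad\Gamma=o(U).$$

We first show that $G=O(\Gamma)$. If $N\to\infty$, this follows from (19) for a flat phase. If $N$ is constant, apply Lemma 3 with all means $\mu$ equal to $1/2$ and with $k$ uniform on all $N$ experts. Obtain $\mu'$ by lowering the mean of $k$ by $\Gamma/n$. Let $\mathcal E$ be the event that $k$ is chosen at most $n/2$ times. Then $\mathbb P(\mathcal E)\ge1/2$, and $W\ge\Gamma/2$ on $\mathcal E$. With $x=\mathcal R(\delta)$ and $y=\Gamma/4$ we get $\Lambda=O(\epsilon\Gamma^2/n)$, that is, $G=O(\Gamma)$.

Since $\Gamma=o(G+F^*)$, it follows that $\Gamma=o(F^*)$. The definitions give $BF^*\le G^2$, so $B=o(\Gamma)$. A single tilted phase with $n\Delta_1=\Gamma$ is therefore a schedule. Now (19) gives $F^*=O(\Gamma)$, a contradiction. □

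**Proof of Theorem 4.** (a) Take $\theta=\sqrt{nN/\epsilon}/B$, which tends to zero. Then $\sqrt{Kn}=\theta^{3/4}B=o(B)$. For all $t$ take
$$\beta_t=\frac{8(B-7\sqrt{Kn})}{Mn}.$$
The assumptions give $N=o(n)$ and $N=o(B)$, so $n\beta_n\to\infty$. Theorem 2 yields $\overline R_n\le B$. Since $\Lambda/\beta_n\sim F$, the first term of (4) is $(1+o(1))H_\delta$. The other terms are $O(B+\sqrt\epsilon\,G+G^2/n)=o(H_\delta)$.

(b) Suppose that $\mathcal R(\delta)\le\sigma^2\max\{G,F\}$ along a subsequence, for a fixed $0<\sigma<1$. We may assume that the same term attains the maximum throughout. Use a single phase with $\Gamma=\sigma\max\{G,F\}$, flat if the maximum is $G$ and tilted otherwise. This is a schedule because $\max\{G,F\}\ge\frac45H_\delta$, and it contradicts (19).

(d) Argue as in (b), with a flat phase and $\Gamma=\sigma G$. When $N\to\infty$, a flat phase places no condition on the pseudo-regret.

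(c) Put $x_1=F-G^2/(4F)$ and $x_2=G^2/(2F)$. Both are of the order of $H_\delta$, and
$$x_1+x_2=H_\delta,\qquad\frac{x_1}F+\frac{x_2^2}{G^2}=1.\tag{20}$$
Fix $0<\varphi<1$ and let $\sigma=(1-\varphi)^2$. We use two schedules with the same tilted first phase, given by $n_1=\lceil\varphi n\rceil$ and $n_1\Delta_1=\sigma x_1$. In the marked case both use the value of $\kappa$ chosen for $\delta$, which is also valid for $\delta'$. Thus $m_1$ is the same for both.

In the first schedule the second phase is tilted, with $n_2\Delta_2=\gamma F'$. Here $\gamma>1$ is fixed and $F'=Mn\Lambda'/(8B)$. Since $\Lambda'/\Lambda\to\infty$, we have $H_{\delta'}\sim F'$, so (16) applies at level $\delta'$. By (15), the first phase contributes $O(\Lambda)=o(\Lambda')$ to it. Hence
$$(1-o(1))\Lambda'\le\frac{8\Delta_2^2m_2}M=\Lambda'\,\frac{\gamma n}{n_2}\,\frac{\Delta_2m_2}B .$$
Together with (15), this gives $\limsup\Delta_1m_1/B\le1-(1-\varphi)/\gamma$. Letting $\gamma$ decrease to $1$,
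$$\Delta_1m_1\le(\varphi+o(1))B.\tag{21}$$

In the second schedule the second phase is flat, with $n_2\Delta_2=\sigma x_2$. So $\Gamma=\sigma H_\delta$. By (20) and (21), the right side of (16) is at most
$$(1+o(1))\Lambda\Big(\frac{\sigma x_1}F+\frac{\sigma^2x_2^2}{(1-\varphi)^2G^2}\Big)=(\sigma+o(1))\Lambda .$$
Thus (16) fails at level $\delta$ along every subsequence. By Lemma 4, $\liminf\mathcal R(\delta)/H_\delta\ge\sigma$. Finally let $\varphi\to0$. □

**Proof of Corollary 1.** The condition says that $w=\epsilon^3n/(N\Lambda_0)$ is bounded. If it is, use (5) with $\alpha=\sqrt{\Lambda_0}$. Since $R_n\le n$, only the levels with $\Lambda\le\epsilon n/N$ matter. For these, $\epsilon\Lambda/\alpha\le\sqrt{w\Lambda}$, which proves sufficiency.

Conversely, integrating the assumed tail bound shows that we may take $B=O(\sqrt{nN\Lambda_0/\epsilon})$. Suppose that $w\to\infty$ along a subsequence, and choose $\delta$ so that $\Lambda=\sqrt w\,\Lambda_0/\epsilon^2$. Then $\delta\to0$, and both $n/G$ and $F/G$ are at least of order $w^{1/4}$. Theorem 3 gives $\mathcal R(\delta)/G\to\infty$, a contradiction. For blind forecasters repeat this argument with $w=\epsilon n/(N\Lambda_0)$, $\Lambda=\sqrt w\,\Lambda_0$, and $F/\epsilon$ in place of $F$. □

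## 5 Conclusion

We have determined how the tail of the regret in the label efficient bandit problem depends on the query rate and on the permitted pseudo-regret. Table 1 compares the bounds.

| Forecaster | Queries | Needs $\delta$ | Regret in units of $\sqrt{nN/\epsilon}$ |
|---|---|---|---|
| Ottucsák and György [3] | independent of the action | yes | $O(\sqrt{\ln(2N/\delta)})$ |
| Audibert and Bubeck [4] | independent of the action | no | $O(\Lambda/\sqrt{\Lambda_0})$ |
| Algorithm 1 | depend on the action | no | $O(\sqrt\Lambda+\epsilon\Lambda/\sqrt{\Lambda_0})$ |

**Table 1.** Bounds holding with probability at least $1-\delta$.

For one prescribed $\delta$, Theorem 3 shows that the order of Theorem 1 cannot be improved against adaptive opponents. The gain there is in the constant. The gain in order concerns guarantees that hold at many confidence levels at once. Our exact constants require $\epsilon,\delta\to0$, and we have not determined them when either parameter is fixed.

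## 6 Appendix

We collect the standard facts used above; see, for example, Cesa-Bianchi and Lugosi [12].

**Lemma 5.** *Let $V_t$ be determined at the end of round $t$, and let $\lambda,\Lambda>0$. Suppose that $\ln\mathbb E_te^{\lambda V_t}\le\psi_t$, where $\psi_t$ is fixed before $(I_t,S_t)$ is drawn. Then with probability at least $1-e^{-\Lambda}$,*
$$\lambda\sum_{t=1}^nV_t\le\Lambda+\sum_{t=1}^n\psi_t .$$
*In particular, each of the following holds with probability at least $1-e^{-\Lambda}$.*

*(i) If each $V_t$ conditionally lies in an interval of length one, then $\sum_tV_t\le\sum_t\mathbb E_tV_t+\sqrt{n\Lambda/2}$.*

*(ii) If $0\le V_t\le b$, then $\sum_tV_t\le(e-1)\sum_t\mathbb E_tV_t+b\Lambda$.*

The general statement is Markov's inequality for the exponential supermartingale. Part (i) is the Hoeffding–Azuma inequality. Part (ii) uses $\lambda=1/b$ and $e^x\le1+(e-1)x$ on $[0,1]$.

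**Lemma 6.** *For probability measures $\mathbb Q,\mathbb P'$ and an event $\mathcal A$,*
$$\mathrm{KL}(\mathbb Q,\mathbb P')\ge\mathbb Q(\mathcal A)\ln\frac1{\mathbb P'(\mathcal A)}-\ln2 .$$
*Moreover, $\mathrm{kl}(a,b)=(2+o(1))(a-b)^2$ as $a,b\to1/2$.*

The first statement follows from the data processing inequality, because the binary entropy is at most $\ln2$. The second is Taylor's formula.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.
2. N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory*, 51:2152–2162, 2005.
3. Gy. Ottucsák and A. György. The combination of the label efficient and the multi-armed bandit problem in adversarial setting. Manuscript.
4. J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.
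5. S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *Advances in Neural Information Processing Systems*, 2016. arXiv:1605.07416.
6. D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.
7. F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
8. J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
9. C. W. Dunnett. A multiple comparison procedure for comparing several treatments with a control. *Journal of the American Statistical Association*, 50:1096–1121, 1955.
10. O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *Proceedings of the International Conference on Machine Learning*, 2012. arXiv:1205.2874.
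11. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*, 2015.
12. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
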